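# The Cost of Forgetting in Decentralized Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two or more sensors observe independent data streams whose distribution changes at an unknown time. They report to a fusion center with messages from an alphabet of size $b$, and they discard their observations after each transmission. The smallest possible loss in detection delay, relative to the centralized CUSUM test with false alarm period $\gamma$, is determined up to constants. If each sensor remembers its own past messages, this loss is of order $(\log\gamma)^{1/10}b^{-2/5}$, up to a bounded term and uniformly in $b$. Hence no fixed alphabet permits second-order asymptotic optimality, and $\frac14\log_2\log\gamma+O(1)$ bits per message are necessary and sufficient for it. If the sensors remember nothing and $b$ is fixed, the loss is of order $(\log\gamma\,\log\log\gamma)^{1/10}$. Both rates improve on the $O(\sqrt{\log\gamma})$ guarantee of level-triggered communication.

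## 1. Introduction

Consider a network of small sensors that must alert a fusion center to an abrupt change. Each sensor collects data for a while, sends a few bits at a time of its choosing, clears its buffer and starts again. Whatever a message fails to convey is then lost for good. Frequent transmissions keep the fusion center up to date, but they also destroy evidence. Thus, even if the communication rate is unrestricted, it is not clear how well such a network can perform.

The D-CUSUM rule of Fellouris and Moustakides [1] is of this type. With continuous paths, one-bit messages keep its delay within a constant of the centralized optimum. In discrete time the unreported overshoots accumulate, and with a fixed alphabet the guarantee in [1] is a loss of $O(\sqrt{\log\gamma})$, where $\gamma$ is the false alarm period. A bounded loss is obtained there by letting the alphabet grow with $\gamma$. The same difficulty appears in sequential testing [2, 3, 5]. These works analyze particular schemes. To our knowledge, it has not been asked how much of the loss is caused by forgetting itself.

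We answer this question by optimizing jointly over transmission times, messages and fusion rules. For a fixed alphabet, the optimal loss is of order $(\log\gamma)^{1/10}$ when the sensors remember their past messages. We also find its exact dependence on the alphabet size. When the sensors remember nothing, as in D-CUSUM, the optimal loss is larger by a factor of order $(\log\log\gamma)^{1/10}$. The upper bounds come from a rule that we call T-CUSUM. In this rule, silence certifies that a sensor's log-likelihood ratio is near its post-change mean, and the time of a transmission reveals its value almost exactly.

Section 2 formulates the problem and reviews existing schemes. Section 3 defines T-CUSUM and establishes the optimal rates, and Section 4 concludes. Most proofs are given in Appendices A–E.

## 2. Sequential Change Detection

There are $K\ge2$ independent sensors. Under $\mathsf P_\nu$, the observations of each sensor are independent, with one distribution at times $1,\dots,\nu$ and another, equivalent, distribution afterwards. An observation may include an uninformative random coordinate, so that sensors can toss private coins.

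Let $\{\mathscr F_t\}$ be the filtration of all observations and $u_t^k$ the log-likelihood ratio of $\mathsf P_0$ against $\mathsf P_\infty$ at sensor $k$. Set
$$u_t=\sum_k u_t^k,\qquad I_k=\mathsf E_0[u_1^k],\qquad I=\sum_k I_k .$$
We assume throughout that *each $u_1^k$ has a bounded density under $\mathsf P_0$, and finite moments of all orders under $\mathsf P_0$ and $\mathsf P_\infty$.* This covers, for example, a change in a Gaussian mean or in an exponential scale.

The letters $c,C$ denote positive constants that depend only on the model, including $K$, and $\gamma$ is always sufficiently large. We write
$$A=\log\gamma,\quad n_*=A/I,\quad t_*=\nu+n_*,\quad U_t=u_t-u_\nu,\quad \psi(x)=e^{-x}+x-1 .$$
Besides Wald's identities and classical inequalities for martingales and independent sums, we use three facts.

* **(F1)** Under $\mathsf P_0$, the density of $u_n^k$ is at most $C/\sqrt n$. This follows from the local limit theorem [14, Ch. VII].
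* **(F2)** Under $\mathsf P_0$, the mean overshoot of $u$ over any positive level is at most $\mathsf E_0[u_1^2]/I$ [10].
* **(F3)** The supremum of a random walk whose steps have mean $-m<0$ and variance $v$ has mean at most $v/(2m)$ [13].

### 2.1 The centralized setup

We measure Lorden's delay [9] in Kullback–Leibler units,
$$\mathcal J[T]=I\,\sup_{\nu\ge0}\operatorname{ess\,sup}\mathsf E_\nu[(T-\nu)^+\mid\mathscr F_\nu],$$
and require $\mathsf E_\infty[T]\ge\gamma$. Up to a constant rescaling of $\gamma$, this is the criterion of [1]. The optimal rule is the CUSUM test $\mathcal S$ [11], and
$$\mathcal J[\mathcal S]=\log\gamma+O(1).\tag{2.1}$$
The upper bound in (2.1) follows from [9] and (F2), and the lower bound is [1, Lemma 1].

### 2.2 The decentralized setup

Sensor $k$ sends letters $z_n^k\in\{1,\dots,b\}$ at integer times $\tau_1^k<\tau_2^k<\cdots$. We count $\tau_0^k=0$ as a transmission time and call $(\tau_{n-1}^k,\tau_n^k]$ a *cycle*. The fusion center sees the letters and their times, and it may use any stopping time of this information. There is no feedback.

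In each cycle, the sensor applies a stopping rule, which need not terminate, and an encoder to the observations *of that cycle only*. We distinguish two classes.

* With **restricted memory**, the stopping rule and the encoder may depend on the sensor's earlier letters and transmission times. This is an asynchronous version of local memory restricted to past messages [8].
* In a **renewal** scheme, they are the same in every cycle.

Let $\mathcal L_b(\gamma)$ and $\mathcal L_b^{\rm ren}(\gamma)$ be the infima of $\mathcal J[T]-\mathcal J[\mathcal S]$ over the two classes, subject to $\mathsf E_\infty[T]\ge\gamma$. The general framework of [1] imposes its storage constraint on the letters only. We impose it on the times as well.

#### 2.2.1 Rules that discard the data

Q-CUSUM quantizes the increments of $u^k$ over periods of fixed length, and it is not first-order optimal with a fixed alphabet [1, 7]. D-CUSUM transmits when the increment since the last transmission leaves an interval, and it quantizes the overshoot. Both are renewal schemes. The sufficient condition for second-order optimality in [1] requires an alphabet of size at least of order $\log\gamma$.

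#### 2.2.2 Rules with additional resources

Mei's rule [7] keeps a local CUSUM statistic running across transmissions. Li and Wang [6] prevent the accumulation of overshoots by carrying each one into the next cycle. Both rules retain an unreported real number. Yilmaz, Moustakides and Wang [4] encode the overshoot in a real-valued transmission delay, which is not available in integer time. We do borrow the idea that timing carries information, which is also familiar in event-triggered control [15].

## 3. T-CUSUM

We first design a single cycle. Fix a sensor $k$ and write $V_n=u_n^k-I_kn$ and $Y_n=V_n-V_{n-1}$. The sensor may remain silent only while $|V_n|<w$. Each time slot is assigned a very short target interval, and the sensor normally transmits when $V_n$ lands in the current target. Wider targets become available as $V_n$ approaches the edge of the strip, so that the edge is rarely reached.

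**Lemma 1.** *For all $w\ge1$ and $b\ge2$ there are a stopping time $\tau\ge1$, a $b$-valued letter $z$ and a score $\hat\ell=\hat\ell(\tau,z)$ with the following properties, where $\eta=u^k_\tau-\hat\ell$.*

*(a) $\tau\le w^3$, and $|V_n|<w$ for $n<\tau$.*

*(b) $\mathsf E_\infty[e^{\hat\ell}]=1$.*

*(c) $\mathsf E_0[\eta]\ge0$ and $\mathsf E_0[\eta]+\mathsf E_0[\eta^2]\le C_*\,\mathsf E_0[\tau]/(b^2w^4)$, where $C_*$ depends only on the model.*

*(d) $\eta\le Cw+|Y_\tau|$. Moreover, $g(n):=\log\mathsf E_\infty[e^{\hat\ell}\mid\tau>n]\ge I_kn-Cw$ whenever $\mathsf P_\infty(\tau>n)>0$.*

*Proof.* See Appendix A. ∎

The following heuristic explains the exponent $1/10$. A strip of width $w$ costs about $w$ at the moment of the alarm. By (c), it also loses evidence at rate $1/(b^2w^4)$. A sensor can predict the alarm time only to within $\sqrt A$, so the strip must stay narrow for that long. The total cost is $w+\sqrt A/(b^2w^4)$, which suggests the width
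$$\Delta=\max\{1,\ A^{1/10}b^{-2/5}\}.$$

### 3.1 Restricted-memory setup

Let $\hat u_t^k$ be the sum of the scores of the cycles that sensor $k$ has completed by time $t$, plus $g(n)$ for the cycle in progress, where $n$ is its age. Note that $g(0)=0$.

Time $0$ is a *restart*. A later transmission time $t$ is a restart if
$$\hat u_t^k-\hat u_s^k\le I_k(t-s)/2,$$
where $s$ is the preceding restart. A cycle that begins $n\ge0$ steps after the latest restart follows Lemma 1 with width
$$w(n)=\Big(\Delta^3+\min\big\{n,\ \Delta^3|n-n_*|/\sqrt A\big\}\Big)^{1/3}.$$
This width is determined by the sensor's past transmissions, so the scheme has restricted memory.

The fusion center runs a CUSUM test in which the sensors may, at a price, disagree about the change time. With $\theta=\min_kI_k/4$, it stops at $\hat{\mathcal S}=\inf\{t\ge1:\hat y_t\ge h\}$, where
$$\hat y_t=\max_{0\le s_1,\dots,s_K\le t}\Big\{\sum_k(\hat u_t^k-\hat u_{s_k}^k)-\theta\big(\max_ks_k-\min_ks_k\big)\Big\}.$$

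**Lemma 2.** *There is a constant $C_\theta>1$ such that $h=A+\log C_\theta$ gives $\mathsf E_\infty[\hat{\mathcal S}]\ge\gamma$.*

**Lemma 3.** *With this threshold, $\mathcal J[\hat{\mathcal S}]\le A+C\Delta$.*

*Proof.* Both lemmas are proved in Appendix B. ∎

For the converse, take any restricted-memory scheme and a bounded fusion rule $T$ with $\mathsf E_\infty[T]=\gamma$. The sensors are allowed to keep running after $T$. We randomize the change time through the probability measure
$$\mathsf Q(\{\nu=s\}\cap F)=\gamma^{-1}\,\mathsf P_s(F\cap\{T>s\}),\qquad s\ge0 .$$
This is the averaging behind the optimality of the Shiryaev–Roberts rule [12]. Under $\mathsf Q$, given $\nu$ and $\mathscr F_\nu$, the later observations are i.i.d. with the post-change law.

For a cycle of sensor 1, let $\ell$ be the increment of $u^1$ over the cycle. Let $\tilde\ell$ be the log-likelihood ratio of the cycle's length and letter, given the earlier transmissions. The next lemma shows that the excess delay pays both for stopping at the wrong level and for the discarded evidence.

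**Lemma 4.** *There is a constant $C_0$ such that $L:=\mathcal J[T]-A+C_0$ satisfies $L\ge1$,*
$$\mathsf E_{\mathsf Q}|U_T-A|\le L,\tag{3.1}$$
$$\mathsf E_{\mathsf Q}\Big[\sum\psi(\ell-\tilde\ell);\ T-\nu\ge n_*/2\Big]\le L.\tag{3.2}$$
*The sum is over the cycles of sensor 1 whose endpoints both lie in $[T-n_*/2,\,T]$.*

Accurate stopping requires a recent message.

**Lemma 5.** *Let $x\ge1$ and let $r$ be an integer with $x^2\le r\le\sqrt A$. With $\mathsf Q$-probability at least $1-L/x-Cx/\sqrt r$, sensor 1 transmits at some $t\in(\nu,T]$ at which $|U_t-A|\le(3I+2)r$.*

On the other hand, short cycles cannot be reported accurately.

**Lemma 6.** *Let $t_1<t_2<\cdots$ be the transmission times of sensor 1 after $\nu+a$, for a fixed $a\ge0$. Suppose that $t_1<\infty$ and $t_{N+1}-t_1\le Nr$ on an event $E$ with $\mathsf Q(E)\ge1/3$. Then the cycles $(t_i,t_{i+1}]$ satisfy*
$$\mathsf E_{\mathsf Q}\Big[\sum_{i=1}^N\psi(\ell_i-\tilde\ell_i);E\Big]\ge\frac{cN}{b^2r}.$$

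*Proof.* Lemmas 4–6 are proved in Appendix C. ∎

**Theorem 1.** *For all sufficiently large $\gamma$ and all $b\ge2$,*
$$c\,\frac{(\log\gamma)^{1/10}}{b^{2/5}}-C\ \le\ \mathcal L_b(\gamma)\ \le\ C\,\frac{(\log\gamma)^{1/10}}{b^{2/5}}+C .$$

*Proof.* The upper bound follows from Lemmas 2 and 3 and (2.1).

For the lower bound, truncate a given rule at a large deterministic time. Its delay does not increase, and its false alarm period becomes some finite $\gamma'\ge\gamma/2$. The bound to be proved for $\mathcal J[T]$ is increasing in the false alarm period. It therefore suffices to show $L^5\ge c\sqrt A/b^2$ in the setting of Lemma 4, and we may assume $L\le A^{1/9}$.

Then $\mathsf E_{\mathsf Q}[T-\nu]\le CA$, so Wald's second identity and (3.1) give
$$\mathsf E_{\mathsf Q}|T-t_*|\le C\sqrt A.\tag{3.3}$$
Apply Lemma 5 with $x=10L$ and $r=\lceil ML^2\rceil$, where the constant $M$ is so large that the exceptional probability is at most $1/5$. Call a time $t\ge\nu$ *critical* if $|U_t-A|\le(3I+2)r$. Since $r=o(\sqrt A)$, Kolmogorov's inequality and (3.3) provide a constant $B$ such that, with probability at least $9/10$, we have $|T-t_*|\le B\sqrt A$ and all critical times exceed $t_*-B\sqrt A$.

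Let $t_1<t_2<\cdots$ be the transmission times of sensor 1 after $t_*-B\sqrt A$. Condition on $\nu$, on $\mathscr F_\nu$ and on the data of all sensors except sensor 2. By (F1), each $t_i$ is critical with probability at most $Cr/\sqrt A$. Take $N=\lfloor c\sqrt A/r\rfloor$ with $c$ small. Then, with probability at least $9/10$, none of $t_1,\dots,t_N$ is critical.

When all three events occur, the critical transmission given by Lemma 5 is some $t_i\le T$ with $i>N$. Hence
$$\mathsf Q\big(t_{N+1}\le T,\ |T-t_*|\le B\sqrt A\big)\ge1/2.\tag{3.4}$$
On this event, the $N$ cycles $(t_i,t_{i+1}]$ have total length at most $2B\sqrt A\le CNr$, and all of them are counted in (3.2). Lemma 6 now gives
$$L\ge\frac{cN}{b^2r}\ge\frac{c\sqrt A}{b^2L^4}.\qquad\blacksquare$$

Consequently, second-order asymptotic optimality is attainable if and only if
$$\liminf_{\gamma\to\infty}\ b(\gamma)/(\log\gamma)^{1/4}>0 .$$
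The order $\log\log\gamma$ of the message length in [1] is therefore unavoidable. The smallest possible length is $\frac14\log_2\log\gamma+O(1)$ bits.

The lower bound also applies to a sensor that carries an unreported summary with $q$ possible values from one cycle to the next. Appending the summary to each message shows that the bound holds with $bq$ in place of $b$.

### 3.2 Renewal setup

A renewal sensor cannot follow a schedule of widths. It can, however, occasionally enter a very long cycle that ends only when its local evidence is nearly sufficient. Before the change it is then almost always in such a cycle, and after the change it emerges shortly before the alarm is due. To emerge in time with high enough probability, it needs a margin of order $\sqrt{A\log A}$ rather than $\sqrt A$. The next theorem shows that this is exactly the additional cost.

**Theorem 2.** *For every fixed $b\ge2$, as $\gamma\to\infty$,*
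$$\mathcal L_b^{\rm ren}(\gamma)=\Theta\big((\log\gamma\,\log\log\gamma)^{1/10}\big).$$

*Proof.* The lower bound is proved in Appendix D and the upper bound in Appendix E. ∎

## 4. Conclusions

We have found the order of the smallest loss attainable by sensors that discard their data after each transmission. With a fixed alphabet this loss is unbounded, whatever the communication rate, but it grows much more slowly than $\sqrt{\log\gamma}$. It arises only in networks, since a single sensor can run the CUSUM test itself and transmit once.

The results are asymptotic, and we have not optimized the constants. We therefore make no claim that T-CUSUM outperforms D-CUSUM at moderate false alarm periods. The constructions also require the fusion center to know the exact time slot of each message. The optimal loss under timing jitter, and its dependence on $K$, remain open.

## Appendix A

*Proof of Lemma 1.* Put $m=\lfloor b/2\rfloor$ and $J=\lfloor\log_4w\rfloor$, so that $\sqrt w/2<2^J\le\sqrt w$. For $0\le j\le J$, let
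$$\rho_j=\inf\{n\ge0:|V_n|\ge(1-2^{-j})w\},$$
and divide $[-w,w)$ into $N_j=\lceil w^216^{-j}\rceil\le2w^216^{-j}$ equal intervals, said to be of level $j$. A *codebook* assigns to each $n\le w^3$ a level $j_n$ and an interval $B_n$ of that level.

Also divide $\mathbb R$ into $m$ cells of equal mass under $dx/(1+x^2)$. Let $q(x)$ be the point nearest to $0$ in the closure of the cell of $x$. Then $q(x)$ lies between $0$ and $x$, and $|x-q(x)|\le\pi(1+x^2)/m$.

At each time $n\ge1$ the sensor acts as follows.

* If $|V_n|\ge w$ or $n=\lfloor w^3\rfloor$, it makes a *forced* transmission. It uses $m$ letters to name the cell of $V_n+w$, and we set $\hat V=q(V_n+w)-w$.
* Otherwise, if $\rho_{j_n}<n$ and $V_n\in B_n$, it makes a *voluntary* transmission. It uses $m$ other letters to name which of $m$ equal parts of $B_n$ contains $V_n$, and $\hat V$ is the left endpoint of that part.
* Otherwise it remains silent.

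Property (a) holds, and for a fixed codebook $\hat V$ is a function of $(\tau,z)$. Put $\delta=V_\tau-\hat V$. We choose the codebook by Shannon's random coding argument. Draw its entries independently, with $j_n=j$ having probability at least $2^{-j-1}$ and with $B_n$ uniform given $j_n$. Let $\mathsf P$ be the product of this law and $\mathsf P_0$.

**The edge is rarely approached.** After $\rho_j$, each step ends the cycle with conditional probability at least
$$2^{-j-1}/N_j\ge8^j/(4w^2).\tag{A.1}$$
Let $E_j$ be the event that $\rho_j<\tau$ and $|Y_n|\le\sqrt w/4$ for all $n\le\rho_j$. These events decrease in $j$. Since $\sqrt w\le2^{-j}w$, passing from $E_j$ to $E_{j+1}$ requires $V$ to move by at least $2^{-j-2}w$ between $\rho_j$ and $\tau$. Doob's inequality, Wald's second identity and (A.1) give
$$\mathsf P(E_{j+1})\le\frac{Cw^28^{-j}}{(2^{-j-2}w)^2}\,\mathsf P(E_j)\le C2^{-j}\,\mathsf P(E_j).$$
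The probability that $|Y_n|>\sqrt w/4$ for some $n\le w^3$ is $O(w^{-p})$ for every $p$. Therefore, for every $p$,
$$\mathsf P(\rho_j<\tau)\le C_p2^{-pj}\quad(j\le J),\qquad \mathsf P(\tau=\lfloor w^3\rfloor)\le C_pw^{-p}.\tag{A.2}$$
The second bound follows from (A.1) with $j=0$.

**The error is small.** Consider the cost $\delta^2(1+e^{-\delta})$. A voluntary transmission of level $j$ has $0\le\delta\le2\cdot16^j/(wm)$. By (A.2) with $p=9$, voluntary transmissions contribute at most $C/(bw)^2$ to the expected cost.

For a forced transmission, $|\delta|\le C(w+|Y_\tau|)^2/b$. Also, $\delta<0$ only if $V_\tau<-w$, in which case $-\delta\le-w-V_\tau\le-Y_\tau$. The cost is thus at most $Cb^{-2}f(Y_\tau)$, where
$$f(y)=(w+|y|)^4(2+e^{-y}).$$
Because $\mathsf E_0[|Y_1|^pe^{-Y_1}]=e^{I_k}\mathsf E_\infty|Y_1|^p$, we have $\mathsf E_0f(Y_1)\le Cw^4$ and $\mathsf E_0[f(Y_1);|Y_1|>\sqrt w]=O(w^{-p})$ for every $p$.

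A forced transmission at time $n$ requires one of three events:
$$\rho_J<n\le\tau,\qquad n=\lfloor w^3\rfloor\le\tau,\qquad |Y_n|>\sqrt w .$$
The first two are independent of $Y_n$ and, by (A.2), have probability $O(w^{-p})$ for every $p$. Summing over $n\le w^3$ shows that forced transmissions also contribute at most $C/(bw)^2$.

**The cycle is long.** Until $|V|$ reaches $w/2$, only level $0$ can trigger a voluntary transmission, and it does so with probability at most $w^{-2}$ per step. With Kolmogorov's inequality, this gives $\mathsf P(\tau\le n)\le Cn/w^2$ for $n<\lfloor w^3\rfloor$. Hence $\mathsf E\tau\ge cw^2$.

Comparing the two averages, we can fix a codebook for which
$$\kappa:=\mathsf E_0[\delta^2(1+e^{-\delta})]\le C\,\mathsf E_0[\tau]/(b^2w^4)\le C .$$

**The score.** Define $\hat\ell=I_k\tau+\hat V-\log\mathsf E_0e^{-\delta}$, so that $\eta=\delta+\log\mathsf E_0e^{-\delta}$. Then $\mathsf E_\infty e^{\hat\ell}=\mathsf E_0e^{-\eta}=1$, which is (b). Jensen's inequality and $\log x\le x-1$ give
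$$0\le\mathsf E_0\eta\le\mathsf E_0\psi(\delta)\le\kappa .$$
Together with $\operatorname{Var}_0\eta\le\kappa$, this proves (c).

Next, $\delta\le2w+|Y_\tau|$ and $\eta-\delta=\mathsf E_0\eta-\mathsf E_0\delta\le\kappa+\sqrt\kappa$, which proves the first part of (d). The third moment gives $\mathsf E_0\max_{i\le w^3}|Y_i|\le Cw$. Thus, on $\{\tau>n\}$, Jensen's inequality yields
$$\mathsf E_\infty[e^{\hat\ell}\mid\mathscr F_n]=e^{u_n^k}\,\mathsf E_0[e^{-\eta}\mid\mathscr F_n]\ge e^{I_kn-Cw}.\qquad\blacksquare$$

## Appendix B

*Proof of Lemma 2.* By Lemma 1(b) and the definition of $g$, each $e^{\hat u_t^k}$ is a $\mathsf P_\infty$-martingale in the filtration generated by the transmissions of sensor $k$. These filtrations are independent. For vectors $\mathbf s$ of $K$ nonnegative integers, define
$$R_t=\sum_{\mathbf s:\,\min\mathbf s<t}e^{-\theta(\max\mathbf s-\min\mathbf s)}\prod_ke^{\hat u_t^k-\hat u^k_{s_k\wedge t}},\qquad C_\theta=\sum_{\mathbf s:\,\min\mathbf s=0}e^{-\theta\max\mathbf s}<\infty .$$
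Then $R_t-C_\theta t$ is a martingale with mean zero. Since $h>0$, we have $R_{\hat{\mathcal S}}\ge e^h$ when $\hat{\mathcal S}<\infty$. Optional stopping gives $C_\theta\mathsf E_\infty[\hat{\mathcal S}\wedge n]\ge e^h\mathsf P_\infty(\hat{\mathcal S}\le n)$, and letting $n\to\infty$ proves the claim. ∎

In the rest of this appendix, $\mathsf E$ denotes expectation under $\mathsf P_\nu$ given $\mathscr F_\nu$. All bounds are uniform in $\nu$ and in the history.

**Lemma 7.** *Let $A\le h\le A+\sqrt A$ and $0\le\alpha\le I/4$, and let $H\ge0$ be any random variable. Put $\sigma=\inf\{t\ge\nu:U_t\ge h\}$. Then $I\,\mathsf E[\sigma-\nu]\le h+C$. Moreover, there is a random integer $n'\ge0$ with $\mathsf En'\le C(1+\mathsf EH+\alpha\sqrt A)$ such that*
$$U_t-H-\alpha|t-t_*|\ge h\quad\text{at } t=\sigma+n'.$$

*Proof.* Wald's identities and (F2) give the first claim, and also $\mathsf E|\sigma-t_*|\le C\sqrt A$. By (F3), $\zeta=\sup_{n\ge0}\{In/2-(U_{\sigma+n}-U_\sigma)\}$ has bounded mean. Take $n'=\lceil(4/I)(\zeta+H+\alpha|\sigma-t_*|)\rceil$. ∎

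*Proof of Lemma 3.* Put $\varepsilon=\Delta/\sqrt A$. Then $b^{-2}\Delta^{-4}\le\varepsilon$ and $\Delta^3/\sqrt A\le1/2$, and $\varepsilon\to0$ uniformly in $b$.

**Two properties of the widths.** The function $w(n)^3$ is 1-Lipschitz, and a cycle of width $w$ lasts at most $w^3$ steps. Hence $w(n)^3$ at most doubles during a cycle. For cycles with lengths $\tau_i$ and widths $w_i$ that share the same latest restart, it follows that
$$\sum_i\frac{\tau_i}{b^2w_i^4}\le\frac C{b^2}\sum_{n\ge0}w(n)^{-4}\le\frac C{b^2}\Big(1+\frac{\sqrt A}{\Delta^4}\Big)\le C\Delta.\tag{B.1}$$
Let $w_t$ be the width of the cycle in progress at time $t$, and let $s(t)$ be the latest restart. We have
$$w_t^3\le\Delta^3+\Delta^3\big(|t-s(t)-n_*|+w_t^3\big)/\sqrt A,$$
and therefore
$$w_t\le2\Delta+2\varepsilon|t-s(t)-n_*|.\tag{B.2}$$

**Accumulated errors.** Fix a sensor and drop the index $k$ from $u^k$ and $\hat u^k$. Let $\tau^-\le\nu<\tau^+$ be the transmission times surrounding $\nu$. Number the cycles after $\tau^+$ by $i=1,2,\dots$, and put
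$$\Xi_N=\max_{0\le j\le N}\sum_{i\le j}\eta_i,\qquad \Sigma_N=\sum_{i\le N}\frac{\tau_i}{b^2w_i^4}.$$
Split the sum of the $\eta_i$ into its compensator and a martingale. Lemma 1(c) and Doob's inequality then give $\mathsf E\Xi_N\le C(1+\mathsf E\Sigma_N)$.

Let $\tau^++d_N$ be the last restart among the ends of these $N$ cycles, with $d_N=0$ if there is none. By (B.1), $\Sigma_N\le\varepsilon d_N+C\Delta$. At a restart, $\hat u_t-I_kt/2$ is no larger than at any earlier transmission time. Hence
$$u_{\tau^++d_N}-u_{\tau^+}-\Xi_N\le I_kd_N/2 .$$
By (F3), $\sup_n\{3I_kn/4-(u_{\tau^++n}-u_{\tau^+})\}$ has bounded mean, so $\mathsf Ed_N\le C(1+\mathsf E\Xi_N)$.

Combining these bounds gives $\mathsf E\Xi_N\le C\Delta+C\varepsilon\,\mathsf E\Xi_N$. The mean $\mathsf E\Xi_N$ is finite and $\varepsilon$ is small. The increasing limits $\Xi$ and $d$ of $\Xi_N$ and $d_N$ therefore satisfy
$$\mathsf E\Xi+\mathsf Ed\le C\Delta.\tag{B.3}$$

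**The history before the change.** Let $s=s(\nu)$ and $a=\nu-s$. The cycle $(\tau^-,\tau^+]$ has width at most $\Delta+a^{1/3}$ and length at most $\Delta^3+a$. The restart rule gives $\hat u_{\tau^-}-\hat u_s\ge I_k(\tau^--s)/2$. By Lemma 1(a) and (d), for every $t\ge\nu$,
$$\hat u_t-\hat u_s\ge u_t-u_\nu+\tfrac12I_ka-C(\Delta+a^{1/3})-|Y_{\tau^+}|-\Xi-Cw_t .$$
Since $|s(t)-\nu|\le\Delta^3+a+d$, (B.2) gives $w_t\le C\Delta+2\varepsilon(|t-t_*|+a+d)$.

We spend the gain $I_ka/2$ in three parts. First, $I_ka/4\ge\theta a$ is reserved for the penalty in $\hat y_t$. Second, $I_ka/8$ absorbs $Ca^{1/3}+C\varepsilon a$, up to a constant. The last part controls $Y_{\tau^+}$, because the third moment gives
$$\mathsf E\big(|Y_{\tau^+}|-I_ka/8\big)^+\le\Delta+(\Delta^3+a)\,\mathsf E_0\big(|Y_1|-\Delta-I_ka/8\big)^+\le\Delta+\frac{C(\Delta^3+a)}{(\Delta+a)^2}\le C\Delta .$$

Restore the index $k$, and use the times $s_k=\nu-a_k$ in the definition of $\hat y_t$. Their range is at most $\sum_ka_k$. With (B.3), we obtain a random variable $H\ge0$ with $\mathsf EH\le C\Delta$ such that
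$$\hat y_t\ge U_t-H-C\varepsilon|t-t_*|\qquad\text{for all }t\ge\nu .$$
Lemma 7 now yields $I\,\mathsf E(\hat{\mathcal S}-\nu)^+\le h+C\Delta$. ∎

## Appendix C

*Proof of Lemma 4.* On $\mathscr F_T$, the density of $\mathsf Q$ with respect to $\mathsf P_\infty$ is $e^D=\gamma^{-1}\sum_{s<T}e^{u_T-u_s}$. Thus
$$D=U_T-A+\Gamma,\qquad \Gamma=\log\sum_{s<T}e^{u_\nu-u_s}\ge0 .$$
Let $\varrho=\mathsf E_\infty e^{u_1/2}=\mathsf E_0e^{-u_1/2}<1$. We have $e^{\Gamma/2}\le\sum_{s\ge0}e^{(u_\nu-u_s)/2}$. The terms with $s>\nu$ have total $\mathsf Q$-mean $\varrho/(1-\varrho)$. The remaining terms have total mean
$$\frac1\gamma\sum_{s\ge0}\sum_{n\ge s}\mathsf E_\infty\big[e^{(u_n-u_s)/2};T>n\big]\le\frac1\gamma\sum_{s\ge0}\frac{\mathsf P_\infty(T>s)}{1-\varrho}=\frac1{1-\varrho}.$$
Hence $\mathsf E_{\mathsf Q}\Gamma\le C$. Wald's identity gives $\mathsf E_{\mathsf Q}U_T\le\mathcal J[T]$, so
$$0\le\mathsf E_{\mathsf Q}D\le\mathcal J[T]-A+C .$$
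Also $\mathsf E_{\mathsf Q}D^-\le\mathsf E_{\mathsf Q}e^{-D}\le1$. For large $C_0$, these bounds prove $L\ge1$ and (3.1).

Let $G=\sum(\ell-\tilde\ell)$, summed over the cycles in (3.2). Fix a possible value of the fusion center's record up to time $T$. By restricted memory, the event of obtaining this record is an intersection of events, one for each complete or incomplete cycle. Each of them involves only the observations of one sensor in one deterministic interval. The cycles therefore remain independent given the record.

If $F$ is the event attached to a complete cycle, then $e^{\tilde\ell}=\mathsf P_0(F)/\mathsf P_\infty(F)$, and so
$$\mathsf E_\infty[e^{\ell-\tilde\ell}\mid F]=1,\qquad\mathsf E_0[e^{-(\ell-\tilde\ell)}\mid F]=1 .$$
The first identity gives $\mathsf E_\infty e^G=1$, whence $\mathsf E_{\mathsf Q}e^{G^+-D}\le2$. By Jensen's inequality, $\mathsf E_{\mathsf Q}G^+\le\mathsf E_{\mathsf Q}D+\log2\le L$.

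On $\{T-\nu\ge n_*/2\}$, all cycles in $G$ lie after the change. Given $\nu$ and the record, the second identity shows that $\ell-\tilde\ell$ and $\psi(\ell-\tilde\ell)$ have the same conditional mean. The left side of (3.2) therefore equals $\mathsf E_{\mathsf Q}[G;T-\nu\ge n_*/2]$, which is at most $L$. ∎

*Proof of Lemma 5.* Let $\sigma$ and $\sigma'$ be the first times after $\nu$ at which $U$ reaches $A-x-3Ir$ and $A+x+r$, respectively. Outside an event of probability at most $L/x+C/r$, the following hold.

* $|U_T-A|\le x$, by (3.1).
* The overshoot at $\sigma$ is less than $Ir$, and $U$ rises by at most $2Ir$ in the next $r$ steps. This follows from (F2) and Kolmogorov's inequality.
* After each of $\sigma$ and $\sigma'$, the walk never falls by $r$ from its value at that time. This follows from the maximal inequality for the martingale $e^{-U}$.

Then $\sigma+r<T<\sigma'$, and $|U_t-A|\le(3I+2)r$ throughout $[\sigma,T]$. It remains to exclude that sensor 1 is silent on $(\sigma,T]$.

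Let $T'$ be the time at which the fusion center would stop if sensor 1 sent nothing after $\sigma$. It is determined by $\nu$, $\mathscr F_\sigma$ and the later data of the other sensors. The increments of $u^1$ after $\sigma$ are independent of all these. By (F1),
$$\mathsf Q\big(\sigma+r<T'<\infty,\ |U_{T'}-A|\le x\big)\le Cx/\sqrt r .$$
Silence on $(\sigma,T]$ implies $T=T'$, which proves the lemma. ∎

*Proof of Lemma 6.* Given the past at $t_i$, the value $\tilde\ell_i$ is a function of the cycle's length $n$ and its letter. For each $n$ it therefore has at most $b$ possible values. By (F1),
$$\mathsf Q\big(t_i<\infty,\ t_{i+1}-t_i\le2r,\ |\ell_i-\tilde\ell_i|\le\epsilon\big)\le\sum_{n\le2r}\frac{Cb\epsilon}{\sqrt n}\le Cb\epsilon\sqrt r .$$
Choose $\epsilon=c/(b\sqrt r)\le1$ so that this is at most $1/12$.

On $E$, at least $N/2$ of the cycles have length at most $2r$. The number of $i\le N$ for which $E$ occurs and $|\ell_i-\tilde\ell_i|>\epsilon$ thus has mean at least $N/6-N/12$. Finally, $\psi\ge0$ everywhere, and $\psi(y)\ge\epsilon^2/3$ for $|y|\ge\epsilon$. ∎

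## Appendix D

*Proof of the lower bound in Theorem 2.* Make the reductions in the proof of Theorem 1, including $L\le A^{1/9}$, and keep its $r$, $N$ and $B$. The cycles that begin after the change are now i.i.d. By (3.4), $N$ such cycles have total length at most $2B\sqrt A$ with probability at least $1/2$. We show that such runs also occur well before $t_*$.

Let $W=c_0\sqrt{A\log A}$ with $c_0$ small, and fix an integer $m\in[n_*-W,\,n_*-W/2]$. Let $S_m$ be the event that sensor 1 is silent at all times $t$ with $|t-\nu-m|<\sqrt A$. We claim that $\mathsf Q(S_m)\to0$ uniformly in $m$.

Apply Lemma 5 with $A^{3/20}$ and $\lceil A^{2/5}\rceil$ in place of $x$ and $r$. Except with probability $O(A^{-1/30})$, sensor 1 transmits at a time $t>\nu$ with $|U_t-A|\le CA^{2/5}$. By the Hájek–Rényi inequality, except with probability $O(A^{-1/2})$,
$$|U_t-U_{\nu+m}|\ge I|t-\nu-m|/2\quad\text{for all }t\ge\nu\text{ with }|t-\nu-m|\ge\sqrt A .$$
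Writing $H_m=\{|U_{\nu+m}-A|\le I\sqrt A/4\}$, we conclude that $\mathsf Q(S_m\cap H_m)\le CA^{-1/30}$.

With probability tending to one, $|u^1_{\nu+m}-u^1_\nu-I_1m|\le W$. Condition on $\nu$ and on data of sensor 1 with this property. The event $H_m$ then requires the sum of the other sensors' increments to lie in an interval of length $I\sqrt A/2$, centered within $(I+1)W$ of its mean. By the Berry–Esseen theorem, this has probability at least
$$cA^{-Cc_0^2}-CA^{-1/2}\ge A^{-1/60}$$
if $c_0$ is small. Since $S_m$ depends only on $\nu$ and sensor 1, we get $\mathsf Q(S_m)\le o(1)+CA^{-1/60}$. This proves the claim.

Let $E_m$ be the event that $S_m$ fails, that the $N$ cycles following the first transmission in its window have total length at most $2B\sqrt A$, and that $|T-t_*|\le W/4$. By the claim, the renewal property and (3.3), $\mathsf Q(E_m)\ge1/2-o(1)$. On $E_m$, these $N$ cycles are counted in (3.2).

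We can choose at least $c\sqrt{\log A}$ values of $m$ that are more than $(2B+2)\sqrt A$ apart. The corresponding runs of cycles are disjoint. Applying Lemma 6 to each of them gives
$$L\ge c\sqrt{\log A}\;\frac{N}{b^2r}\ge\frac{c\sqrt{A\log A}}{b^2L^4}.\qquad\blacksquare$$

## Appendix E

*Proof of the upper bound in Theorem 2.* It suffices to take $b=2$. For a large constant $B_0$, set
$$W=B_0\sqrt{A\log A},\quad w=W^{1/5},\quad \lambda=C_*w^{-4},\quad p=e^{-\sqrt A},\quad h_k=I_k(n_*-W).$$

**The scheme.** At the start of each cycle the sensor tosses a coin. With probability $1-p$ the cycle is *short*, and follows Lemma 1 with width $w$. Otherwise it is *long*. A long cycle ends at the first age greater than $w^3$ at which the local CUSUM statistic, started with the cycle, is at least $h_k$. The fusion center recognizes long cycles by their length.

For a transmission time $s$ of sensor $k$, let $\beta_s=h_k$ if $s$ ends a long cycle, and $\beta_s=A^{0.9}$ otherwise. Define
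$$Z_t^k=\max_s\Big\{\beta_s+\sum\hat\ell+I_kn-w\Big\}.$$
The sum is over the cycles completed between $s$ and $t$, and $n$ is the age of the current cycle. The maximum is over transmission times $s\in[t-2n_*,t]$ after which no cycle has yet lasted more than $w^3$ steps. It equals $-\infty$ if there is no such $s$. The alarm $T$ is raised when $\sum_kZ_t^k\ge h:=A+(3K+1)\log A$.

**False alarms.** By Lemma 1(a) and a change of measure, a cycle outlasts age $n\le w^3$ with $\mathsf P_\infty$-probability at most $p+e^{w-I_kn}\le2e^{w-I_kn}$. Sum over $s$, over $n$ and over the number of completed cycles, and use Lemma 1(b). This gives
$$\mathsf E_\infty e^{Z_t^k}\le CA^3\max_{t-2n_*\le s\le t}\mathsf E_\infty[e^{\beta_s};\ s\text{ is a transmission time}].\tag{E.1}$$
A long cycle can end at $s$ only if $\max_{j\le s}(u_s^k-u_j^k)\ge h_k$. This has probability at most $e^{-h_k}$, by the maximal inequality applied backwards in time. The last expectation in (E.1) is therefore at most $1+e^{A^{0.9}}$.

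Let $t_0=\lceil e^{2\sqrt A}\rceil$ and suppose that $s\ge t_0$ is a transmission time. Then either a long cycle ended in $(s-t_0,s]$, or the first $\lfloor t_0/w^3\rfloor-1$ cycles begun after $s-t_0$ were all short. The probability of this is at most
$$t_0e^{-h_k}+(1-p)^{t_0/w^3-2}\le e^{-A^{0.9}} .$$
For $s\ge t_0$, the last expectation in (E.1) is thus at most $2$. Independence of the sensors and Markov's inequality give
$$\mathsf P_\infty(T\le2\gamma)\le Ce^{-h}A^{3K}\big(\gamma+(t_0+2n_*)e^{KA^{0.9}}\big)\le1/2 .$$
Hence $\mathsf E_\infty[T]\ge\gamma$.

**Delay.** Work under $\mathsf P_\nu$ given $\mathscr F_\nu$. Let $\Omega$ be the event that no long cycle begins in $(\nu,\nu+2n_*]$ and that, for all $k$ and $1\le n\le2n_*$,
$$|u^k_{\nu+n}-u^k_{\nu+n-1}|\le w,\qquad|u^k_{\nu+n}-u^k_\nu-I_kn|\le I_kW/4 .$$
The moment assumption and Bernstein's inequality for the truncated increments give $\mathsf P(\Omega^c)\le C/A$, provided $B_0$ is large.

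Let $s_k$ be the first transmission time of sensor $k$ after $\nu$, and put $G_k=\beta_{s_k}-(u^k_{s_k}-u^k_\nu)$. We claim that on $\Omega$,
$$s_k\le t_*-W/2,\qquad G_k\ge2\lambda(t_*-s_k)-Cw.\tag{E.2}$$
If the cycle ending at $s_k$ is short, then $s_k-\nu\le w^3$ and $G_k\ge A^{0.9}-w^4\ge2\lambda n_*$, which gives (E.2).

Suppose that it is long. Its CUSUM statistic dominates $u_t^k-u_\nu^k$, which proves the first inequality. Either $s_k-\nu\le w^3+1$, or this statistic was below $h_k$ at time $s_k-1$. In both cases $G_k\ge-w$. The definition of $\Omega$ also gives $G_k\ge I_k(t_*-s_k-2W)$. These two bounds imply the second inequality, since $2\lambda\le I_k$ and $\lambda W=C_*w$.

For the short cycles after $s_k$, Lemma 1 shows that $\eta-2\lambda\tau$ has mean at most $-\lambda\mathsf E_0\tau$ and variance at most $C\lambda\mathsf E_0\tau$. By (F3), the supremum $\Xi_k$ of the partial sums of these variables has bounded mean. Take $s=s_k$ in the definition of $Z_t^k$ and use (E.2). On $\Omega$, for $t_*-W/2\le t\le\nu+2n_*$, we obtain
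$$\sum_kZ_t^k\ge U_t-H-2K\lambda|t-t_*|,\qquad H=Cw+\sum_k\Xi_k .$$

Apply Lemma 7 with $\alpha=2K\lambda$, which gives $\mathsf En'\le Cw$. On $\Omega$ we have $t_*-W/4\le\sigma\le t_*+W$. Hence, by Markov's inequality for $n'$,
$$T\le\sigma+n'\le\nu+2n_*$$
outside an event of probability at most $Cw/A$.

This bound holds for every starting time and history, so it can be applied to successive blocks of length $\lceil2n_*\rceil$. The probability that $T-\nu$ exceeds $j$ blocks is then at most $(Cw/A)^j$. The exceptional event therefore contributes at most $Cw$ to the mean delay, and
$$\mathcal J[T]\le h+Cw\le A+C(A\log A)^{1/10}.$$
Together with (2.1), this completes the proof. ∎
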